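# The exact last-iterate convergence rate of the non-Euclidean HPE framework on bilinear problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-Euclidean hybrid proximal extragradient (HPE) framework with a regular distance generating function is known to produce, among its first $N$ iterates, one with residual $O(N^{-1/2})$. This paper studies the last iterate. For skew-symmetric affine operators of rank $2n$, its worst-case residual is $\Theta(N^{-1/F_{n+2}})$, where $F_l$ is the $l$-th Fibonacci number. The successive exponents are thus $1/2,\,1/3,\,1/5,\,1/8,\dots$ The upper bound holds for every relative error tolerance $\sigma<1$. The lower bound is attained by the exact proximal point method with distances arbitrarily close to the Euclidean one. For arbitrary maximal monotone operators in $\mathbb R^d$, we obtain the exponent $2^{-\lfloor d/2\rfloor}$. Consequently, the rate $N^{-1/2}$ extends to the last iterate if and only if $d\le3$.

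## 1 Introduction

We are concerned with the monotone inclusion problem
$$0\in T(z),\tag{1}$$
where $T:\mathbb R^d\rightrightarrows\mathbb R^d$ is maximal monotone. We call $T$ *skew of rank $2n$* if $T(z)=Az+b$ with $A^*=-A$ and $\operatorname{rank}A=2n$. Up to an orthogonal change of variables, these are the operators of unconstrained bilinear saddle-point problems whose matrix has rank $n$.

Gonçalves, Melo and Monteiro [11] analyze the proximal ADMM through a non-Euclidean HPE (NE-HPE) framework for (1). Its distance generating function is $(m,M)$-regular, so that the Bregman distance is comparable to a squared norm. They distinguish *weak* pointwise bounds, which concern the best of the first $N$ iterates, from *strong* ones, which concern the last. Their bound for the framework is a weak one, of order $N^{-1/2}$, and the geometry affects only its constant.

We ask what the strong pointwise rate of this framework is. For skew operators of rank $2n$ and any $M>m$, the answer is
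$$N^{-1/F_{n+2}},\qquad F_1=F_2=1,\quad F_{l+1}=F_l+F_{l-1},$$
up to constant factors. The exponent depends neither on $M/m$ nor on the error tolerance.

The Fibonacci numbers arise as follows. A skew operator rotates $n$ planes with frequencies $\omega_1\le\dots\le\omega_n$. With unit stepsize and small frequencies, the method damps the $j$-th rotation at rate $\omega_j^2$. A non-Euclidean distance couples the planes, so energy stored in a slow plane can be released into a faster one just before iteration $N$. The area enclosed by the orbit in the $j$-th plane is almost invariant, which obstructs this transfer. With the help of plane $j+1$, the transfer overcomes the damping when $\omega_{j-1}\gtrsim\omega_j\omega_{j+1}$. Taking logarithms gives the recursion.

For general maximal monotone operators we prove an upper bound which matches the lower bound in dimensions two and three. The exact exponent for that larger class remains open when $d\ge4$.

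**Previous related works.** The HPE framework and its Bregman version are due to Solodov and Svaiter [17, 18]. Weak pointwise and ergodic bounds appear in [15] for the Euclidean case and in [11] for regular distances. Paper [12] introduces regular distances and obtains strong pointwise bounds after regularizing the operator, which changes the method.

For the Euclidean proximal point method, the last-iterate rate $N^{-1/2}$ goes back to [3]. Gu and Yang [14] show that a planar rotation is the worst case, and our construction for $n=1$ is essentially theirs. The same rate for the Euclidean extragradient method is established in [6, 10, 13].

For Bregman methods, [2] gives local rates under a second-order condition. Paper [5] shows that optimistic multiplicative weights has no uniform last-iterate rate, and [19] that its best-iterate exponent decays exponentially with the dimension. These two results concern the entropy, which is not regular on the simplex. We know of no earlier determination of the last-iterate exponent for regular distances.

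We borrow three ideas from Hamiltonian dynamics: the adiabatic invariance of area [1], the extraction of energy from a slow variable by switching between periodic orbits [9], and resonant transfer along a chain of modes [7].

**Organization of the paper.** Subsection 1.1 fixes notation. Section 2 recalls the framework and states the results. Section 3 proves the two upper bounds, and Section 4 constructs the worst-case instance.

### 1.1 Notation and basic results

The norm $\|\cdot\|$ is Euclidean. The $\varepsilon$-enlargement $T^{[\varepsilon]}(z)$ consists of all $v$ such that $\langle v-v',z-z'\rangle\ge-\varepsilon$ whenever $v'\in T(z')$. If $T$ is skew, this inner product equals $\langle v-T(z),z-z'\rangle$, and hence $T^{[\varepsilon]}=T$.

Let $w$ be a convex function which is differentiable around a closed convex set $Z$, and put
$$(dw)_z(u):=w(u)-w(z)-\langle\nabla w(z),u-z\rangle.$$
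As in [11, 12], $w$ is *$(m,M)$-regular* on $Z$ if, for all $z,u\in Z$,
$$(dw)_z(u)\ge\frac m2\|u-z\|^2,\qquad\|\nabla w(u)-\nabla w(z)\|\le M\|u-z\|.$$
In that case $(dw)_z(u)\le M\|u-z\|^2/2$. We use the identity
$$(dw)_z(u)-(dw)_{z'}(u)=(dw)_z(z')+\langle\nabla w(z')-\nabla w(z),u-z'\rangle\tag{2}$$
and two known results. The first is the transportation formula [4, Theorem 2.3], and the second follows from the Brunn–Minkowski inequality [8].

**Proposition 1.1.** *Let $T$ be maximal monotone, let $v_i\in T^{[\varepsilon_i]}(u_i)$, and let $t_i\ge0$ sum to one. Put $u=\sum t_iu_i$, $v=\sum t_iv_i$ and $\varepsilon=\sum t_i(\varepsilon_i+\langle v_i,u_i-u\rangle)$. Then $\varepsilon\ge0$ and $v\in T^{[\varepsilon]}(u)$.*

**Proposition 1.2.** *Let $\mathcal C\subset\mathbb R^p\times\mathbb R^2$ be convex, with compact sections $\mathcal C_a=\{f:(a,f)\in\mathcal C\}$. Then $a\mapsto\operatorname{area}(\mathcal C_a)^{1/2}$ is concave on $\{a:\mathcal C_a\neq\emptyset\}$.*

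We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. Each section specifies what the positive constants $c$ and $C$ may depend on.

## 2 The NE-HPE framework and its strong pointwise convergence rate

This section states the framework and our three results. We assume that:

**A1)** $w$ is $(m,M)$-regular on a closed convex set $Z\supset\operatorname{Dom}T$;

**A2)** $T^{-1}(0)\ne\emptyset$.

---

**NE-HPE framework**

(0) Choose $z_0\in Z$, $\lambda>0$ and $\sigma\in[0,1)$, and set $k=1$;

(1) find $(\tilde z_k,z_k,\varepsilon_k)\in Z\times Z\times\mathbb R_+$ such that
$$r_k:=\frac{\nabla w(z_{k-1})-\nabla w(z_k)}{\lambda}\in T^{[\varepsilon_k]}(\tilde z_k),\qquad(dw)_{z_k}(\tilde z_k)+\lambda\varepsilon_k\le\sigma(dw)_{z_{k-1}}(\tilde z_k);\tag{3}$$

(2) increase $k$ by one and return to step (1).

**end**

---

Some remarks are in order. First, $\sigma=0$ gives the exact proximal point method. Second, if $T$ is $L$-Lipschitz on $\mathbb R^d$ and $\lambda L<m$, then mirror-prox [16] is an instance with $\sigma=(\lambda L/m)^2$. Third, [11] also allows variable stepsizes and an additive error budget $\eta_k$. We fix the stepsize and take $\eta_k=0$, since a budget that can be spent entirely at iteration $N$ excludes any last-iterate rate.

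The results use the quantity $(dw)_0:=\inf\{(dw)_{z_0}(z^*):z^*\in T^{-1}(0)\}$.

**Theorem 2.1 (Upper bound for skew operators).** *If $T$ is skew of rank $2n\ge2$, then every instance of the framework satisfies*
$$\|r_N\|\le\frac{C\sqrt{M(dw)_0}}{\lambda}\,N^{-1/F_{n+2}}\qquad\forall N\ge1,$$
*where $C$ depends only on $n$, $M/m$ and $\sigma$.*

**Theorem 2.2 (Matching lower bound).** *Let $n\ge1$, $M>m>0$ and $\lambda>0$. For every $N\ge1$, there exist an invertible skew linear operator $T$ on $\mathbb R^{2n}$, an $(m,M)$-regular function $w$ on $\mathbb R^{2n}$ and a point $z_0\ne0$ for which the exact proximal point method satisfies*
$$\|r_N\|\ge\frac{c\sqrt{M(dw)_0}}{\lambda}\,N^{-1/F_{n+2}},$$
*where $c>0$ depends only on $n$ and $M/m$.*

**Theorem 2.3 (Upper bound for maximal monotone operators).** *For every maximal monotone $T$ on $\mathbb R^d$, the bound of Theorem 2.1 holds with $1/F_{n+2}$ replaced by $2^{-\lfloor d/2\rfloor}$, and with $C$ depending only on $d$, $M/m$ and $\sigma$.*

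In both upper bounds, $\varepsilon_N$ decays with twice the exponent, by Lemma 3.1(b) below. In Theorem 2.2, both $T$ and $w$ depend on the horizon $N$. For $M>m$, Theorems 2.2 and 2.3 show that the $O(N^{-1/2})$ bound of [11, Theorem 3.3] holds uniformly for the last iterate exactly when $d\le3$.

## 3 Convergence rate analysis of the NE-HPE framework

This section proves Theorems 2.1 and 2.3. Replacing $(w,T)$ by $(w/m,\lambda T/m)$, we assume $m=\lambda=1$. Constants depend on $M$ and $\sigma$, and in Subsection 3.1 also on $n$. Put
$$x_k:=\nabla w(z_k),\qquad D_k:=(dw)_{z_k},\qquad\gamma_k:=D_{k-1}(\tilde z_k)-D_k(\tilde z_k)-\varepsilon_k.$$
Parts (a) and (c) of the next result are contained in [11, Lemma 3.6].

**Lemma 3.1.** *For every $k\ge1$:*

*(a) $D_{k-1}(u)-D_k(u)=\gamma_k+\varepsilon_k+\langle r_k,\tilde z_k-u\rangle$ for all $u\in Z$;*

*(b) $(1-\sigma)\varepsilon_k\le\gamma_k\asymp\|r_k\|^2\asymp\|z_k-z_{k-1}\|^2$ and $\|\tilde z_k-z_k\|+\|\tilde z_k-z_{k-1}\|\lesssim\|r_k\|$;*

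*(c) $D_k(z^*)\le D_{k-1}(z^*)$ for all $z^*\in T^{-1}(0)$.*

*Proof.* By (2),
$$D_{k-1}(u)-D_k(u)=D_{k-1}(z_k)+\langle r_k,z_k-u\rangle.\tag{4}$$
Subtracting the case $u=\tilde z_k$ gives (a). By (3), $\gamma_k\ge(1-\sigma)D_{k-1}(\tilde z_k)\ge(1-\sigma)\varepsilon_k$, and the mutual distances of $z_{k-1},z_k,\tilde z_k$ are $O(\sqrt{\gamma_k})$. Regularity gives $\|r_k\|\asymp\|z_k-z_{k-1}\|$. Now (4) with $u=\tilde z_k$ yields $\gamma_k\lesssim\|r_k\|\sqrt{\gamma_k}$, which proves (b). Statement (c) follows from (a) and the definition of $T^{[\varepsilon]}$. ∎

### 3.1 Skew operators

Fix a zero of $T$. By translating, subtracting an affine function from $w$ and rescaling the variable, we may assume that this zero is the origin, that $w(0)=0$ and $\nabla w(0)=0$, and that $D_0(0)=1$. All iterates are then $O(1)$.

Let $H:=w^*$ be the conjugate of $w$. It is strongly convex with Lipschitz gradient, $z_k=\nabla H(x_k)$, and $H(x_k)=D_k(0)$. Since $r_k=A\tilde z_k$, Lemma 3.1 gives
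$$H(x_{k-1})-H(x_k)\asymp\|r_k\|^2.\tag{5}$$

Identify $\mathbb R^d$ with $\ker A\times\mathbb C^n$, so that $A$ multiplies the $j$-th complex coordinate by $\mathrm i\omega_j$, where $0<\omega_1\le\dots\le\omega_n$. Put $\hat\omega_j:=\min\{\omega_j,1\}$ and $\hat\omega_{n+1}:=1$.

Fix $j$ and write $\omega:=\hat\omega_j$ and $\Omega:=\hat\omega_{j+1}$. Split $x=(s,f,g)$, where $f$ is the $j$-th complex coordinate, $g$ collects the later ones, and $s$ collects the rest. Superscripts denote the corresponding parts of other vectors. Until the proof of Theorem 2.1, we assume that
$$\|r_k^s\|\le\nu\qquad(k_0<k\le N).$$

Define
$$G(s,f):=\min_gH(s,f,g),\qquad h(s):=\min_fG(s,f),$$
$$\psi:=\sqrt{G-h},\qquad e_k:=\sqrt{H(x_k)-h(s_k)}.$$
The functions $G$ and $h$ are conjugates of restrictions of $w$, so they are strongly convex with Lipschitz gradients. The distance to a partial minimizer is comparable to the corresponding partial gradient. Hence
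$$H(x_k)-G(s_k,f_k)\asymp\|z_k^g\|^2,\qquad\|\nabla G(s_k,f_k)-(z_k^s,z_k^f)\|\lesssim\|z_k^g\|,\tag{6}$$
$$e_k\asymp\|(z_k^f,z_k^g)\|,\qquad\|\nabla h(s_k)-z_k^s\|\lesssim e_k.\tag{7}$$
Likewise, $\|\nabla_fG\|\asymp\psi$ and $\|\nabla_sG-\nabla h\|\lesssim\psi$. Thus $\psi$ is $O(1)$-Lipschitz, and $\psi(s,\cdot)$ grows at rate $\asymp1$ along each ray from its zero.

**Lemma 3.2.** *For $k_0<k\le N$:*

*(a) $\omega e_{k-1}+\Omega\|z_{k-1}^g\|\lesssim\|r_k\|\lesssim\nu+e_{k-1}+e_k$;*

*(b) $|h(s_k)-h(s_{k-1})|\lesssim\nu(e_{k-1}+\|r_k\|)$;*

*(c) $e_k^2\le e_{k-1}^2-c\|r_k\|^2+C\nu(e_{k-1}+\nu)$, and in particular $e_k\le e_{k-1}+C\nu$.*

*Proof.* (a) We have $\|r_k\|\ge\max\{\omega|\tilde z_k^f|,\Omega\|\tilde z_k^g\|\}$ and $\omega\le\Omega\le1$. Lemma 3.1(b) and (7) then give the first inequality. The second follows from
$$\|r_k\|^2\lesssim\langle r_k,z_{k-1}-z_k\rangle\lesssim\|r_k\|(\nu+e_{k-1}+e_k).$$

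(b) The vector $r_k^s=s_{k-1}-s_k$ is orthogonal to $\tilde z_k^s$. Therefore
$$h(s_k)-h(s_{k-1})=\langle\tilde z_k^s-\nabla h(s_{k-1}),r_k^s\rangle+O(\|r_k^s\|^2),$$
and (7) applies.

(c) Combine (5), (b) and Young's inequality. ∎

The energy $e_k^2$ is not precise enough to give the sharp exponent, so we replace it by an area. For $E\ge h(s)$, let
$$\mathcal A(s,E):=\operatorname{area}\{f:G(s,f)\le E\},\qquad\Phi_k:=\mathcal A(s_k,H(x_k))^{1/2}\asymp e_k.$$
For $E>h(s)$, the convex curve $\{G(s,\cdot)=E\}$ is a periodic orbit of
$$f'=-\mathrm i\nabla_fG(s,f).\tag{8}$$
Its length and speed are both $\asymp\sqrt{E-h(s)}$, so its period $\tau$ satisfies $\tau\asymp1$. Let $\bar p$ be the time average of $\nabla_sG$ along this orbit. Differentiating the area gives the arc-length integrals
$$\partial_E\mathcal A=\oint\frac1{\|\nabla_fG\|}=\tau,\qquad\nabla_s\mathcal A=-\oint\frac{\nabla_sG}{\|\nabla_fG\|}=-\tau\bar p.$$
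By Proposition 1.2, $\sqrt{\mathcal A}$ is concave. Hence, if $e_a>0$ and $(\tau,\bar p)$ is evaluated at $(s_a,H(x_a))$, then
$$\Phi_b-\Phi_a\le\frac{\tau}{2\Phi_a}\Big[H(x_b)-H(x_a)-\langle\bar p,s_b-s_a\rangle\Big].\tag{9}$$

The next lemma shows that the area contracts over one revolution unless it is already small.

**Lemma 3.3.** *There exist $c_1>0$ and $C_1\ge1$ with the following property. Suppose that $\omega_j\le c_1$, $a\ge k_0$,*
$$e_a>e^*:=\frac{C_1\nu}{\omega\min\{\sqrt\omega,\Omega\}},$$
*and $b:=a+\lfloor\tau/\omega\rfloor\le N$. Then $\Phi_b\le(1-c_1\omega)\Phi_a$.*

*Proof.* Write $e:=e_a$, $\ell:=\nu/\omega$ and $S:=\sum_{a<k\le b}\|r_k\|^2$. The hypothesis gives
$$\ell\le e\min\{\sqrt\omega,\Omega\}/C_1.\tag{10}$$
For $a<k\le b$, Lemma 3.2 yields $\|s_k-s_a\|\lesssim\ell$, $e_k+\|r_k\|\lesssim e$ and $|h(s_k)-h(s_a)|\lesssim\ell e$. Together with (5), this shows that
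$$|e_k-e|\le|e_k^2-e^2|/e\lesssim\ell+S/e.\tag{11}$$
If some $e_k<e/2$, then (10) and (11) give $S\gtrsim e^2$ for large $C_1$. Otherwise Lemma 3.2(a) gives $\|r_k\|\gtrsim\omega e$ throughout. In both cases,
$$S\gtrsim\omega e^2.\tag{12}$$

We now compare the iterates with (8). Put
$$\eta:=\ell+S/e+\sqrt{\omega S}/\Omega,$$
and note that $\omega e\lesssim\eta$ by (12). The mean of $\|r_k\|$ over $(a,b]$ is $O(\sqrt{\omega S})$. Choose $l\in[a,b)$ with $\|r_{l+1}\|$ at most this mean. By (6), (11) and Lemma 3.2(a), $|\psi(s_a,f_l)-e|\lesssim\eta$. Hence (8), with $s=s_a$, has a solution $f(\cdot)$ on the curve $\{\psi(s_a,\cdot)=e\}$ such that $|f(\omega l)-f_l|\lesssim\eta$.

For $a<k\le b$, we have $f_k=f_{k-1}-\mathrm i\omega\tilde z_k^f$ and, by (6),
$$(\tilde z_k^s,\tilde z_k^f)=\nabla G(s_a,f_{k-1})+O(\ell+\|r_k\|/\Omega).\tag{13}$$
The differences $\Delta_k:=f_k-f(\omega k)$ therefore satisfy
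$$|\Delta_k-\Delta_{k-1}|\lesssim\omega\big(|\Delta_{k-1}|+\ell+\|r_k\|/\Omega+\omega e\big).$$
For small $c_1$, Gronwall's inequality applies forward and backward from $l$ and gives $|\Delta_k|\lesssim\eta$ on $[a,b]$.

The function $t\mapsto\nabla_sG(s_a,f(t))$ is $\tau$-periodic and $O(e)$-Lipschitz. Its mean over the points $\omega a,\dots,\omega(b-1)$ is thus $\bar p+O(\omega e)$. By (13), the mean $u$ of $\tilde z_k^s$ over $(a,b]$ satisfies $\|u-\bar p\|\lesssim\eta$.

Since $s_a-s_b=(b-a)Au$ is orthogonal to $u$, we obtain
$$|\langle\bar p,s_b-s_a\rangle|\lesssim\eta\ell=\ell^2+\frac{S\ell}{e}+\frac{\ell\sqrt{\omega S}}{\Omega}\lesssim\frac S{C_1},$$
where the last step uses (10) and (12). For large $C_1$, relations (5), (9) and (12) give $\Phi_a-\Phi_b\gtrsim S/e\gtrsim\omega\Phi_a$. ∎

**Lemma 3.4.** *For $k_0<k\le N$,*
$$|r_k^f|\lesssim\frac{\nu}{\min\{\sqrt\omega,\Omega\}}+\frac1{\sqrt{k-k_0}}.$$

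*Proof.* We first show that
$$e_k\lesssim e^*+\exp(-c\omega^2(k-k_0))\qquad(k_0\le k\le N).\tag{14}$$
If $\omega_j>c_1$, then $\omega\asymp1$, and Lemma 3.2(a),(c) give $e_k^2\le(1-c)e_{k-1}^2+C\nu^2$. This implies (14).

Otherwise, start from $a=k_0$. Move to $a+1$ if $e_a\le e^*$, and to the index $b$ of Lemma 3.3 if not, for as long as the new index is at most $N$. After a move of the first kind, $\Phi\lesssim e^*$. A move of the second kind multiplies $\Phi$ by at most $\exp(-c\omega^2(b-a))$. This proves (14) at the visited indices. Every other index $k$ follows a visited index $a$ by $O(1/\omega)$ steps, and $e_k\le e_a+C\nu/\omega$. So (14) holds there too.

Finally, $|r_k^f|\lesssim\omega(\nu+e_{k-1}+e_k)$. This is Lemma 3.2(a) if $\omega_j\ge1$. If $\omega_j<1$, it follows from that lemma and $|\tilde z_k^f|\lesssim e_k+\|r_k\|$. Now use (14) and $\omega\exp(-c\omega^2t)\lesssim t^{-1/2}$. ∎

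**Proof of Theorem 2.1:** Let $\nu_j$ be the largest modulus of the first $j$ complex coordinates of $r_k$ over $jN/(n+1)<k\le N$. Put $\nu_0:=0$ and $\nu_{n+1}:=t:=\sqrt{\nu_n}$. Boundedness of the iterates gives $\nu_j\lesssim\hat\omega_j$ for $1\le j\le n+1$.

The residuals have no component in $\ker A$. Lemma 3.4 with $k_0=\lfloor(j-1)N/(n+1)\rfloor$ and $\nu=\sqrt n\,\nu_{j-1}$ therefore gives
$$\nu_j\lesssim\frac{\nu_{j-1}}{\min\{\sqrt{\hat\omega_j},\hat\omega_{j+1}\}}+N^{-1/2}.$$
Hence, for each $1\le j\le n$,
$$\nu_j\lesssim N^{-1/2}\qquad\text{or}\qquad\nu_{j-1}\gtrsim\nu_j\min\{\sqrt{\nu_j},\nu_{j+1}\}.$$
The first alternative holds for $j=1$. Let $j$ be the largest index for which it holds. We have $\nu_{n+1}=t^{F_2}$, $\nu_n=t^{F_3}$, $t\lesssim1$ and $F_l/2\le F_{l-1}$. Downward induction with the second alternative gives $\nu_i\gtrsim t^{F_{n+3-i}}$ for all $i\ge j$. Thus
$$t^{F_{n+2}}\lesssim t^{F_{n+3-j}}\lesssim N^{-1/2},$$
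and $\|r_N\|\lesssim t^2\lesssim N^{-1/F_{n+2}}$. It remains to undo the normalization and take the infimum over the zeros of $T$. ∎

### 3.2 Maximal monotone operators

This subsection proves Theorem 2.3, using ergodic averages as approximate solutions. For a block of indices $I=(a,b]$, put
$$u_I:=\frac1{|I|}\sum_{k\in I}\tilde z_k,\qquad\nu(I):=\frac{\|z_b-z_a\|+\|u_I-z_a\|}{|I|}.$$
Let $R(l)$ be the diameter of $\{z_{N-l},\dots,z_N\}$.

**Lemma 3.5.** *Let $J=(N-l,N]$. Then:*

*(a) $\sum_{k\in J}\|r_k\|^2\lesssim R(l)^2$;*

*(b) $D_k(u_I)\le D_{k-1}(u_I)+C\nu(I)R(l)$ for every block $I\subset J$ and every $k\in J$.*

*Proof.* Proposition 1.1 with equal weights gives $r_I:=(x_a-x_b)/|I|\in T^{[\varepsilon_I]}(u_I)$ with $\varepsilon_I\ge0$. Summing Lemma 3.1(a) over $I$ shows that
$$|I|\varepsilon_I+\sum_{k\in I}\gamma_k\le D_a(u_I).$$
Taking $I=J$ proves (a). In general, we get $\varepsilon_I\lesssim\nu(I)R(l)$.

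Apply Proposition 1.1 to $(\tilde z_k,r_k)$ and $(u_I,r_I)$ with weights $t$ and $1-t$, where $t/(1-t)=1-\sigma$. This gives
$$\langle r_k-r_I,\tilde z_k-u_I\rangle\ge-\frac{\varepsilon_k}{1-t}-\frac{\varepsilon_I}t\ge-\varepsilon_k-\gamma_k-\frac{\varepsilon_I}t.$$
Since $\|r_I\|\lesssim\nu(I)$, Lemma 3.1(a) yields (b). ∎

Put $\beta:=2^{-\lfloor d/2\rfloor}$. Since $\|r_N\|\lesssim R(1)$ and $R(N)\lesssim\sqrt{(dw)_0}$, it suffices to bound $N^\beta R(1)/R(N)$. Suppose instead that a sequence of runs, with the same $d$, $M$ and $\sigma$ and rescaled so that $R(N)=1$, satisfies $N^\beta R(1)\to\infty$. Limits below refer to this sequence, and we pass to subsequences freely.

Fix any integer $\Lambda\ge1$ and put $W:=\lfloor(N^\beta R(1)/2)^{1/\Lambda}\rfloor\to\infty$. We construct levels $i=1,\dots,\Lambda$, starting from $\nu_1:=2/N$ and the subspace $V_1:=\{0\}$.

Suppose that $2/N\le\nu_i\le R(1)/W$. Let $l_i$ be the largest $l\le N$ with $R(l)\ge\nu_il$, and put $R_i:=R(l_i)$ and $J_i:=(N-2l_i,N]$. Then
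$$W\le l_i\le N/2,\qquad\nu_il_i\le R_i\le R(2l_i)<2\nu_il_i.\tag{15}$$
Call $k\in J_i$ *slow* if $\|r_k\|\le W^{1/4}R_i/\sqrt{l_i}$, and *fast* otherwise. By Lemma 3.5(a), there are $O(l_iW^{-1/2})$ fast indices. By (15), a slow index satisfies
$$\|r_k\|=o(R_i),\qquad\nu(\{k\})\lesssim W^{1/4}\sqrt{\nu_i}.\tag{16}$$

Let $K_i$ be a Hausdorff limit of the sets $\{(z_k-z_N)/R_i:k\text{ slow}\}$, and let $U_i:=\operatorname{span}(K_i-K_i)$. Call the level *rotating* if $\dim(V_i+U_i)\ge\dim V_i+2$, and set
$$(\nu_{i+1},V_{i+1}):=\begin{cases}(W\sqrt{\nu_i},\,V_i+U_i)&\text{if level $i$ is rotating},\\(W\nu_i,\,V_i)&\text{otherwise}.\end{cases}$$
At most $\lfloor d/2\rfloor$ levels are rotating. Hence $\nu_i\le2W^{i-1}N^{-\beta}\le R(1)/W$ for $i\le\Lambda$, and all the levels are well defined. Both $l_i$ and $R_i$ are nonincreasing in $i$.

**Lemma 3.6.** *There is $c_0>0$, depending only on $M$ and $\sigma$, such that every level has an index $a_i\in J_i$ and a block $I_i\subset J_i$ with*
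$$\|z_{a_i}-z_N\|\ge c_0R_i,\qquad\|u_{I_i}-z_{a_i}\|=o(R_i),\qquad\nu(I_i)=o(\nu_{i+1}).$$

*Proof.* We omit the subscript $i$ and write $\hat z:=(z-z_N)/R$. Call $k\in J^-:=(N-2l,N-l]$ *far* if $\|\hat z_k\|\ge c_0$.

We claim that, for small $c_0$, at least $c_0l$ indices are far. If not, choose indices $a$ and $b$ that are not far in the first and last thirds of $J^-$. The block $I=(a,b]$ has $\|\hat u_I\|\lesssim c_0$ and $\nu(I)\lesssim c_0R/l$. Lemma 3.5(b) gives $D_k(u_I)\lesssim c_0R^2$ for all $k\ge b$. Hence $R\lesssim\sqrt{c_0}R$, which is false for small $c_0$.

At a rotating level, take a far slow index $a$ and $I=\{a\}$, and use (16). Assume from now on that the level is not rotating.

*Choice of $a$.* The space $V$ is spanned by finitely many limits of vectors $(u-u')/R_j$, where $u$ and $u'$ are points $\tilde z_k$ at slow indices of an earlier rotating level $j$. Consider the functions $k\mapsto D_k(u)/(R_jR)$ for all these points, together with $k\mapsto D_k(u_J)/R^2$. By (2), each has oscillation $O(1)$ on $J$. By Lemma 3.5(b), (15) and (16), its increments are at most $C/l$. Hence each has total variation $O(1)$ on $J$.

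Put $l':=\lceil l/\sqrt W\rceil$. All but $o(l)$ indices $a\in J^-$ satisfy both of the following:

(i) these functions vary by at most $W^{-1/4}$ on $[a,a+l']$;

(ii) for each $t\le l'$, at most $W^{-1/4}t$ indices in $(a,a+t]$ are fast.

For (i), this is Markov's inequality. For (ii), cover the exceptions greedily from the left by disjoint intervals $[a,a+t)$ that witness the failure. Their total length is at most $W^{1/4}$ times the number of fast indices.

Choose a far slow $a$ satisfying (i) and (ii). Let $K'\subset K$ be a Hausdorff limit of $\{\hat z_k:k\in[a,a+l']\text{ slow}\}$.

*The set $K'$ has at most two points.* Write $V+U=V+\mathbb Rv$ with $v\perp V$, and let $\hat u:=\lim\hat u_J\in\operatorname{conv}K$. Take distinct points $\zeta=\lim\hat z_k$ and $\zeta'=\lim\hat z_{k'}$ of $K'$, and let $g:=\lim(x_k-x_{k'})/R$. By (i) and (2),
$$g\perp V,\qquad\langle g,\zeta-\hat u\rangle\ge\tfrac12\|\zeta-\zeta'\|^2,\qquad\langle g,\zeta'-\hat u\rangle\le-\tfrac12\|\zeta-\zeta'\|^2.$$
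Since $\zeta-\hat u$ and $\zeta'-\hat u$ lie in $U$, their inner products with $v$ have strictly opposite signs. This cannot hold for all pairs among three points.

*The set $K'$ has one point.* Let $\zeta:=\lim\hat z_a$, and suppose that $K'$ also contains $\zeta'\ne\zeta$. Let $b'$ be the first slow index after $a$ with $\hat z_{b'}$ nearer to $\zeta'$ than to $\zeta$, and let $b$ be the preceding slow index. By (16), $b'-b\ge2$. Then (ii) gives $b'-b\le2W^{-1/4}(b'-a)$, so $b'-b=o(b-a)$.

The block $I=(a,b]$ has $\hat u_I\to\zeta$ by (ii), and $\nu(I)\lesssim R/(b-a)$. Lemma 3.5(b) gives $D_{b'}(u_I)\le D_b(u_I)+o(R^2)=o(R^2)$. This forces $\zeta'=\zeta$, a contradiction.

Finally, take $I=(a,a+l']$. Then $\hat u_I\to\zeta$ and $\nu(I)\lesssim\nu\sqrt W=o(W\nu)$, as required. ∎

**Proof of Theorem 2.3:** Let $\zeta_i:=\lim(z_{a_i}-z_N)/R_i$, so that $c_0\le\|\zeta_i\|\le2$. For $i<j$, Lemmas 3.5(b) and 3.6 give
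$$D_N(u_{I_i})\le D_{a_j}(u_{I_i})+o(R_iR_j).$$
Put $g:=\lim(x_{a_j}-x_N)/R_j$. Using (2) and $R_j\le R_i$, we obtain
$$\langle g,\zeta_i\rangle\le\lim\frac{D_{a_j}(z_N)}{R_j^2}\le\langle g,\zeta_j\rangle-\frac12\|\zeta_j\|^2.$$
Since $\|g\|\le M\|\zeta_j\|$, it follows that $\|\zeta_i-\zeta_j\|\ge c_0/(2M)$. Comparing volumes gives $\Lambda\le(1+8M/c_0)^d$. This is a contradiction, because $\Lambda$ was arbitrary. ∎

## 4 A worst-case instance for the proximal point method

This section proves Theorem 2.2. We build the dual iterates backward in time, starting with the fastest plane excited. Plane $n$ is emptied into plane $n-1$, which is then emptied into plane $n-2$, and so on. Each emptied plane acts as a switch in the next transfer.

Fix a small $\delta>0$ and a large integer $Q$. Constants now depend only on $n$. Estimates hold once $Q$ is large in terms of $\delta$, and $o(\cdot)$ refers to $Q\to\infty$ with $\delta$ fixed. Define
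$$\theta_n:=\frac{2\pi}Q,\qquad K_{n-1}:=\Big\lfloor\frac{\delta}{\sqrt{\theta_n}}\Big\rfloor,\qquad K_{j-1}:=\Big\lfloor\frac{\delta^2}{\theta_{j+1}}\Big\rfloor\ \ (2\le j<n),\qquad\theta_{j-1}:=\frac{\theta_j}{K_{j-1}}.$$
Put $\bar\rho_n:=1$ and $\bar\rho_j:=(\delta K_j)^{-1/2}$ for $j<n$. Let $A$ multiply the $j$-th coordinate of $\mathbb C^n$ by $\mathrm i\omega_j$, where $\omega_j:=\tan\theta_j$.

Up to factors with positive limits, $\theta_j$ equals $\theta_n^{F_{n+3-j}/2}$ and $K_j$ equals $\theta_n^{-F_{n+1-j}/2}$. We have $F_l<F_{l+1}$ and $F_{l+2}\le3F_l$ for $l\ge2$, and $F_{l+1}<2F_l$ for $l\ge3$. It follows that
$$\theta_j^2=o(\theta_{j-1}),\qquad K_{j-1}^2\theta_j\bar\rho_j^2\lesssim\delta\qquad(2\le j\le n),\tag{17}$$
$$K_j=o(K_{j-1}),\qquad K_j^{-10}=o(\theta_j^3),\qquad K_{j-1}K_j\theta_j\to\delta^2\qquad(2\le j<n).\tag{18}$$
Indeed, the second quantity in (17) tends to $\delta^2$ for $j=n$, to $\delta$ for $j=n-1$, and to zero otherwise.

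### 4.1 The coupling

Let $\chi$ and $\Psi$ be smooth nondecreasing functions such that $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[1/2,\infty)$, $\Psi(u)=u^2$ on $[0,4]$, and $\Psi$ is constant on $[5,\infty)$. Put $\chi_1(u):=\chi(u)\chi(2-u)$.

Write the coordinates of $y\in\mathbb C^n$ as $\rho_je^{\mathrm i\varphi_j}$. For $2\le j\le n$, define
$$U_j:=\chi(\rho_{j-1})\,\theta_j\bar\rho_j^2\,\Psi(\rho_j/\bar\rho_j)\sin(\varphi_j-K_{j-1}\varphi_{j-1}).$$
This term empties plane $j$ once $\rho_j\le4\bar\rho_j$. Larger amplitudes require the switch. For $2\le j<n$, define
$$\kappa_j(\varphi):=\sin^2\frac\varphi2+\frac1{K_j},\qquad\alpha_j:=\frac{\kappa_j^9}{K_j},\qquad B_j(\varphi):=\frac{\alpha_j(\varphi)}{\omega_{j+1}}\big[\alpha_j(\varphi+\theta_j)\cos\theta_{j+1}-\alpha_j(\varphi)\big],$$
$$Y_j:=B_j(\varphi_j)\sin(K_j\varphi_j-\varphi_{j+1})-\delta\,\alpha_j(\varphi_j)^2\sin(K_j\varphi_{j-1}),$$
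$$V_j:=\chi(-\rho_{j-1}\cos\varphi_{j-1})\;\chi\Big(\frac{\rho_j}{\bar\rho_j}\Big)\;\chi_1\Big(\frac{\rho_{j+1}}{\alpha_j(\varphi_j)}\Big)\,(Y_j-U_{j+1}).$$
Finally, let $P:=\sum_{j=2}^nU_j+\sum_{j=2}^{n-1}V_j$.

**Lemma 4.1.** *The gradient of $P$ is $O(\delta)$-Lipschitz, and its $j$-th coordinate vanishes wherever $\rho_j=0$.*

*Proof.* We say that a derivative *costs* $L$ if it multiplies the bound on a term by $O(L)$.

We have $|U_j|\lesssim\theta_j\min\{\rho_j,\bar\rho_j\}^2$. Derivatives in planes $j$ and $j-1$ cost $1/\min\{\rho_j,\bar\rho_j\}$ and $K_{j-1}$, respectively. By (17), the Hessian is $O(\theta_j+K_{j-1}^2\theta_j\bar\rho_j^2)=O(\delta)$ where $\rho_j>0$. The gradient extends continuously by zero to $\rho_j=0$.

The function $V_j$ is smooth and vanishes near points where one of its three radii is zero. Omit the subscript $j$ on $K,\kappa,\alpha,B,\bar\rho$. We have $|\kappa'|\lesssim\sqrt\kappa$, and $\kappa$ changes by a bounded factor over intervals of length $\theta_j$. With $\theta_{j+1}^2=o(\theta_j)$, this gives
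$$|\alpha^{(p)}|\lesssim\alpha\kappa^{-p/2},\qquad|B^{(p)}|\lesssim\alpha^2\kappa^{-(p+1)/2}/K\qquad(0\le p\le3).$$

On the support of $V_j$, both the term containing $B$ and the term $U_{j+1}$ are $O(\alpha^2\kappa^{-1/2}/K)$. Derivatives in planes $j+1,j,j-1$, including those of the cutoffs, cost $1/\alpha$, $K/\bar\rho$ and $1$. Their contribution to the Hessian is therefore $O(K^{-1/2}+1/(K\bar\rho^2))=O(\delta)$.

The remaining term is $O(\delta\alpha^2)$. Its derivatives cost $1/\alpha$, $\kappa^{-1/2}/\bar\rho$ and $K$, all of which are $O(1/\alpha)$. So its Hessian is also $O(\delta)$. ∎

### 4.2 The trajectory

Define $y_t:=(\rho_{i,t}e^{\mathrm it\theta_i})_{i=1}^n$ by $\rho_{i,0}=1$ and
$$\rho_{i,t+1}\cos\theta_i=\rho_{i,t}+b_{i,t},\qquad b_{i,t}:=-\frac{\omega_i\,\partial_{\varphi_i}P(y_t)}{\rho_{i,t}},\tag{19}$$
where $b_{i,t}:=0$ if $\rho_{i,t}=0$. Time is divided into stages $n,n-1,\dots,1$, the last of which never ends. In stage $j\ge2$ we make two exceptions to (19).

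**E1)** Suppose $j<n$. A *period* is an interval $[t_0,t_0+2\pi/\theta_j)$ with $t_0\theta_j\in2\pi\mathbb Z$ which starts after the stage does. It is *active* if $\rho_{j,t_0}\ge3\bar\rho_j$ and, throughout the period,
$$\cos(t\theta_{j-1})\le-3/4,\qquad\cos(K_jt\theta_{j-1})\ge1/2.\tag{20}$$
We reset $\rho_{j+1,t_0}$ to $\alpha_j(0)=K_j^{-10}$ if the period is active, and to $0$ otherwise.

**E2)** At the first $t$ with $\rho_{j,t}\le\theta_{j-1}^3$, we set $\rho_{j,t+1}:=0$. Stage $j-1$ begins at time $t+1$.

**Lemma 4.2.** *If $\delta$ is small enough in terms of $n$, then for every $j\ge2$:*

*(a) stage $j$ ends by time $O(\theta_j^{-2}\log(1/\theta_j))$, with $\rho_i=0$ for all $i\ge j$;*

*(b) until then, all radii are $O(1)$, $\rho_{j-1}\ge1-o(1)$, and $\rho_i=1+o(1)$ for $i\le j-2$;*

*(c) in its active periods, $\rho_{j,t}\ge2\bar\rho_j$ and $\rho_{j+1,t}=\alpha_j(t\theta_j)$;*

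*(d) if $j<n$, the times at which $\rho_j>\bar\rho_j$ form an initial interval.*

*Proof.* We use downward induction on $j$ and, within stage $j$, induction on $t\le\theta_j^{-2}\log^2(1/\theta_j)$. For such $t$, we have $t\theta_{j-1}^2=o(1)$ and, if $j\ge3$, $t\theta_{j-2}=o(1)$. The first cutoff in $V_i$ therefore vanishes near $y_t$ for every $i<j$.

In an active period, the cutoffs in $V_j$ equal one near $y_t$. At other times, $\rho_{j+1}=0$. Hence
$$\nabla P(y_t)=\nabla\Big(\sum_{i\le j}U_i+\mathbf 1_{\rm active}Y_j\Big)(y_t).\tag{21}$$
Since $\varphi_i=K_{i-1}\varphi_{i-1}$ along the trajectory, all radial derivatives vanish. In an active period, (19) and the definition of $B_j$ propagate the identity $\rho_{j+1,t}=\alpha_j(t\theta_j)$.

Put $u_i:=\theta_i\bar\rho_i^2\Psi(\rho_i/\bar\rho_i)$ for $2\le i\le j$, and $u_1:=u_{j+1}:=0$. The terms $U_i$ contribute $u_i-K_iu_{i+1}$ to $\partial_{\varphi_i}P$. By (20), $Y_j$ contributes a nonpositive amount to $\partial_{\varphi_{j-1}}P$. Thus each step changes $\rho_i$ by $O(\theta_{j-1}^2)$ for $i\le j-2$, and decreases $\rho_{j-1}$ by at most $O(\theta_{j-1}^2)$. This proves the last two claims of (b).

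*First phase.* Suppose $j<n$, and consider the times before the first period that starts with $\rho_j<3\bar\rho_j$. Omit the subscript $j$, and put $L:=K_{j-1}$, $\mu:=K/L=o(1)$ and $\varphi:=t\theta$. Squaring (19) gives, as long as $2\bar\rho\le\rho\lesssim1$,
$$\rho_{t+1}^2-\rho_t^2=O(\theta^2)-2\omega\,\mathbf 1_{\rm active}\big[KB(\varphi)-\delta(\alpha^2)'(\varphi)\sin\mu\varphi\big].$$
The bracket is $O(K^{-2})$. Within one period, $\rho^2$ therefore varies by $O(\theta+K^{-2})=o(\bar\rho^2)$. So $\rho\ge2\bar\rho$ throughout this phase, which completes (c).

We now sum over an active period, writing $\alpha_t:=\alpha(t\theta)$. By periodicity,
$$\sum\alpha_t(\alpha_{t+1}-\alpha_t)=-\tfrac12\sum(\alpha_{t+1}-\alpha_t)^2.$$
Since $\theta_{j+1}^2/K^2=\theta^2$, it follows that $\sum\omega KB=O(\theta)$. Comparison with an integral and integration by parts give
$$\sum\omega(\alpha^2)'(\varphi)\sin\mu\varphi=-\mu\int\alpha^2\cos\mu\varphi\,d\varphi+O(\theta),$$
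where the boundary terms are $O(K^{-20})=O(\theta)$. By (20), the integral is $\asymp K^{-2}$. By (18), $\delta\mu/K^2\asymp\theta/\delta$. Hence the change of $\rho^2$ over a period is at most
$$C\theta-\mathbf 1_{\rm active}\,c\,\theta/\delta.\tag{22}$$

The angles $\vartheta$ with $\cos\vartheta\le-3/4$ and $\cos K\vartheta\ge1/2$ form $O(K)$ arcs. Their share of the circle tends to $\arccos(3/4)/(3\pi)>1/20$. During one period, $t\theta_{j-1}$ advances by $2\pi/L=o(1/K)$. Therefore at least $L/20$ of any $L$ consecutive periods of this phase are active.

For small $\delta$, (22) shows that $\rho^2$ decreases by $\gtrsim L\theta/\delta$ over these $L$ periods. Meanwhile it increases by at most $O(L\theta)=o(1)$. Thus $\rho$ stays $O(1)$, and the phase lasts $O(\delta/\theta^2)$ steps. In each step, $\rho_{j-1}$ increases by $O(\theta^2+\delta\theta_{j-1}/K)=O(\theta^2/\delta)$, so it also stays $O(1)$. These bounds do not depend on $\delta$.

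*Second phase.* This phase begins when the first ends, or at $t=0$ if $j=n$. No period is active, and (19) reads
$$\rho_{j,t+1}=\frac{1-\omega_j\theta_j}{\cos\theta_j}\,\rho_{j,t}\le\Big(1-\frac{\theta_j^2}3\Big)\rho_{j,t}.$$
This proves (a). The radius $\rho_{j-1}$ grows by $O(\sum_t\theta_j^2\rho_{j,t}^2)+o(1)=O(1)$, which completes (b).

Before stage $j$, we have $\rho_j\ge1-o(1)$. After it, $\rho_j$ is zero except in the active periods of stage $j-1$, where it is $O(1/K_{j-1})=o(\bar\rho_j)$. Together with the description of the two phases, this proves (d). ∎

Assume from now on that $N\le\theta_1^{-2}$. In stage 1, $\rho_1$ is multiplied by $1/\cos\theta_1$ at each step, so $\|y_t\|\lesssim1$ for all $t\le N$. The next lemma bounds from below the separation
$$d_t:=\min\{\|y_t-y_{t'}\|:0\le t'\le N,\ t'\ne t\}.$$

**Lemma 4.3.** *Let $i<n$ and $t\le N$. If $i=1$ or $\rho_{i,t}\ge2\bar\rho_i$, then $d_t\gtrsim\theta_i\rho_{i,t}$.*

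*Proof.* Let $p:=|t-t'|\ge1$. If $p\theta_i\le1$, the $i$-th coordinates differ by at least $\rho_{i,t}\sin(p\theta_i)\gtrsim\theta_i\rho_{i,t}$. Suppose $p\theta_i>1$. For $i=1$, the claim follows from $\rho_{1,t+1}\ge\rho_{1,t}/\cos\theta_1$, which holds at all times.

Let $i\ge2$. If $p\theta_{i-1}\le1$, the coordinates in plane $i-1$ differ by $\gtrsim\theta_{i-1}/\theta_i$, which exceeds $\theta_i$ by (17). If $\rho_{i,t'}\le\bar\rho_i$, the radii in plane $i$ differ by at least $\rho_{i,t}/2$.

In the remaining case, Lemma 4.2(d) gives $\rho_i>\bar\rho_i$ at all times between $t$ and $t'$. At these times, $u_{i-1}=o(K_{i-1}u_i)$, so each step increases $\rho_{i-1}$ by $\gtrsim\theta_i^2\bar\rho_i^2$. Since $p>1/\theta_{i-1}$, the total increase is $\gtrsim\theta_iK_{i-1}\bar\rho_i^2\ge\theta_i$, by (18). ∎

**Proof of Theorem 2.2:** Choose $Q:=\lceil C_2N^{1/F_{n+2}}\rceil$. Here $C_2$ depends on $n$ and $\delta$, and is so large that the preceding estimates hold and $N\le\theta_1^{-2}$. For $0\le t\le N$, put
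$$q_t:=A^{-1}(y_{t+1}-y_t),\qquad\xi_t:=q_t-y_t-\nabla P(y_t).$$
We claim that
$$\|\xi_t\|=o(d_t)\quad\text{uniformly in }t.\tag{23}$$

When (19) holds, the $i$-th coordinates of $q_t$ and $\nabla P(y_t)$ are
$$e^{\mathrm it\theta_i}(\rho_{i,t}+b_{i,t}-\mathrm ib_{i,t}/\omega_i)\qquad\text{and}\qquad-\mathrm ie^{\mathrm it\theta_i}b_{i,t}/\omega_i.$$
The $i$-th coordinate of $\xi_t$ then has modulus $|b_{i,t}|$. In particular, $\xi_t=0$ in stage 1.

In stage $j\ge2$, Lemma 4.3 gives $d_t\gtrsim\theta_{j-1}$, and also $d_t\gtrsim\theta_j\bar\rho_j$ in active periods. By (17), (18) and (21), the coordinates of $\xi_t$ are bounded as follows.

- For $i<j$, we have $\partial_{\varphi_i}P=o(1)$, so $b_{i,t}=o(\theta_{j-1})$.
- Outside active periods, $|b_{j,t}|\lesssim\theta_j^2=o(\theta_{j-1})$.
- In active periods, $|b_{j,t}|\lesssim\theta_j^2+\theta_j/(K_j^2\bar\rho_j)$ and $|b_{j+1,t}|\lesssim\theta_j/K_j$. Both are $o(\theta_j\bar\rho_j)$.
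- The exceptions E1 and E2 change $q_t$ by $O(K_j^{-10}/\theta_{j+1})$ and $O(\theta_{j-1}^3/\theta_j)$, respectively. Both are $o(\theta_{j-1})$.

All other $b_{i,t}$ vanish, so (23) holds. Now define
$$H(y):=\frac12\|y\|^2+P(y)+\sum_{t=0}^N\langle\xi_t,y-y_t\rangle\Big[1-\chi\Big(\frac{\|y-y_t\|}{d_t}\Big)\Big].$$
The summands vanish outside the pairwise disjoint open balls with centers $y_t$ and radii $d_t/2$. Their Hessians are $O(\|\xi_t\|/d_t)=o(1)$. By Lemma 4.1, the map $y\mapsto\nabla H(y)-y$ is $C\delta$-Lipschitz. Moreover, $\nabla H(y_t)=q_t$.

Take $\delta$ so small that $C\delta<1$ and $(1+C\delta)/(1-C\delta)\le M/m$. Set
$$w:=m(1+C\delta)H^*,\qquad T:=\frac{m(1+C\delta)}\lambda A,\qquad z_k:=q_{N-k}.$$
Then $w$ is $(m,M)$-regular and, for $1\le k\le N$,
$$\nabla w(z_{k-1})-\nabla w(z_k)=m(1+C\delta)(y_{N-k+1}-y_{N-k})=\lambda T(z_k).$$
Thus $\{z_k\}$ is the exact proximal point sequence. Since $\|z_0\|=\|q_N\|\lesssim1$, we have $(dw)_0\lesssim M$. On the other hand,
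$$\lambda\|r_N\|\ge m\|y_1-y_0\|\ge m\sin\theta_n\gtrsim m/Q.$$
In particular $z_0\ne0$, and the theorem follows from the choice of $Q$. ∎
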